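# When Does the Reference Wait? Wind-Up in Flexible Trajectory Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Flexible trajectory Tracking Control (MPFTC) lets the optimizer set the clock of the reference, so that the reference can wait for a system stopped by an obstacle. We ask whether it does. We consider periodic references and terminal conditions, more than two samples per period, and globally optimal solutions. Suppose that the predictions stay close to a rest point whose best match on the reference is unique. We prove that the clock penalty has a critical weight, independent of the terminal conditions. For long horizons, the closed-loop clock is bounded below this weight and runs lap after lap above it. We compute the critical weight up to an explicit sampling error. For a system exactly at rest, the mean closed-loop clock increment is within $2T/N$ of its long-horizon open-loop value, where $T$ is the period and $N$ the horizon, and the factor 2 is optimal. For such a system with a terminal equality at the best match, we find the critical weight for every horizon. The results are applied to a vehicle on a closed track.

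## I. Introduction

Model Predictive Control (MPC) can stop a system in front of an obstacle, but a time-indexed reference keeps moving. The tracking error accumulates, and the controller reacts violently once the way is clear. Batkovic, Falcone, Ali and Zanon [1] address this wind-up with MPFTC, in which the reference is evaluated at a fictitious time. This clock may run at any speed, and deviations from its natural speed are penalized with a weight $w$. Similar devices appear in time scaling [2], predictive path following [3] and contouring control [4].

The stability theorem of [1] assumes that the reference satisfies the obstacle constraints, and its safety theorem concerns feasibility. Neither says what the clock does while the system is blocked. Later work tests the scheme on a vehicle [5] and treats dynamically infeasible references with a fixed clock [6]. To our knowledge, it has not been asked when the clock actually stops.

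A blocked tracking problem is an economic MPC problem, for which convergence to an optimal steady state is well understood [7], [8]. If it is optimal to keep moving, however, the closed loop need not resemble the predictions. Müller and Grüne [9] show that it can postpone the motion forever, even for arbitrarily long horizons. The remedies in [9], [10] modify the controller and assume dissipativity with respect to a periodic orbit. Here the controller is left unchanged, and the optimal motion of the clock need not be periodic.

Our starting point is that the cost of the clock is the energy of a Frenkel–Kontorova chain. The transition in the ground states of that chain, and its location in the continuum limit, go back to Frank and van der Merwe [11]. We use the exchange argument and the periodic minimizers of Aubry–Mather theory [12], [13], and the effective potential of Chou and Griffiths [14]. Su and Thieullen [15] bound the discretization error of the minimal average cost, and Bernard and Roquejoffre [16] describe long-horizon value functions on the circle. These results concern minimizers, whereas a closed loop strings together first steps of different minimizers and is in general not a minimizer itself.

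For periodic problems solved to global optimality, our contributions are:

- (a) a sharp threshold between waiting and wind-up, for long horizons and a system held near a rest point with a unique best match on the reference;
- (b) a bound on the closed-loop clock rate of a system at rest, whose optimal constant depends neither on the cost nor on the terminal conditions;
- (c) the threshold for every horizon, for a system at rest with a terminal equality at its best match.

Section II states the problem and Section III isolates the clock. Section IV contains the main results, Section V gives examples, and Section VI concludes.

### A. Notation

The system is $x_{k+1}=f(x_k,u_k)$, and $x_{n|k}$ is the prediction for time $n$ made at time $k$. Known constraints are written $h_n\le0$ and obstacle constraints $g_{n|k}\le0$. We write $s\equiv s'$ if $s-s'\in T\mathbb Z$. Inequalities, minima and maxima of sequences are taken entrywise.

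## II. Problem Description

Given a reference $r=(r^x,r^u)$, a sampling time $t_s$ and a weight $w>0$, MPFTC solves

$$
\begin{aligned}
\min\ &\sum_{n=k}^{k+N-1}\big[q_r(x_{n|k},u_{n|k},\tau_{n|k})+wv_{n|k}^2\big]+p_r(x_{k+N|k},\tau_{k+N|k})\\
\text{s.t. }\ &x_{k|k}=x_k,\quad \tau_{k|k}=\tau_k,\\
&x_{n+1|k}=f(x_{n|k},u_{n|k}),\quad \tau_{n+1|k}=\tau_{n|k}+t_s+v_{n|k},\\
&h_n(x_{n|k},u_{n|k})\le0,\quad g_{n|k}(x_{n|k},u_{n|k})\le0,\\
&x_{k+N|k}\in\mathcal X^{\rm f}_r(\tau_{k+N|k}),
\end{aligned}\tag{1}
$$

and applies $u_k=u_{k|k}$ and $v_k=v_{k|k}$. Typically $q_r(x,u,\tau)=\|x-r^x(\tau)\|_Q^2+\|u-r^u(\tau)\|_R^2$. As in [1], $v$ is unconstrained.

**Assumption 1 (Optimality).** At every time, Problem (1) has a global minimizer, and one of them is applied.

**Assumption 2 (Periodicity).** The cost $q_r$ is continuous, and it is $C^2$ in $\tau$. The data $q_r$, $p_r$ and $\mathcal X_r^{\rm f}$ are $T$-periodic in $\tau$, with $T>2t_s$.

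Both assumptions are in force unless stated otherwise. The terminal cost and set may change with $k$. Thus the safe terminal set of [1], which depends on the predicted obstacles, is covered whenever its ingredients are periodic.

**Definition 1 (Waiting and slipping).** The clock *waits* if $(\tau_k)$ is bounded. It *slips* if $\liminf_{k\to\infty}\tau_k/k>0$.

A slipping reference laps a blocked system indefinitely. The tracking error at release then depends on when the obstacle happens to leave, as in standard MPC.

**Definition 2 (Held system).** Let $\bar x=f(\bar x,\bar u)$. The system is *$\varepsilon$-held* at $(\bar x,\bar u)$ if, at all times, every predicted pair $(x_{n|k},u_{n|k})$ of the applied solution is within distance $\varepsilon$ of $(\bar x,\bar u)$.

For example, a vehicle on a track that cannot reverse is $0$-held once it stands at a permanent obstacle. It is $\varepsilon$-held once it is close enough to that obstacle. The excess tracking cost at rest is

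$$
U(\tau):=q_r(\bar x,\bar u,\tau)-\min_s q_r(\bar x,\bar u,s).
$$

We choose the origin of $\tau$ so that $U(0)=0$. Some results need the following additional assumption.

**Assumption 3 (Unique best match).** The function $U$ vanishes only on $T\mathbb Z$.

## III. The Clock Problem

Consider a sequence $\sigma=(\sigma_0,\dots,\sigma_H)$ with steps $d_n=\sigma_{n+1}-\sigma_n$. For $T$-periodic $C^2$ potentials $U_0,\dots,U_{H-1}$, let

$$
J(\sigma):=\sum_{n=0}^{H-1}\big[U_n(\sigma_n)+wd_n(d_n-2t_s)\big].
$$

We call $\sigma$ a *plan* if $J(\sigma)\le J(\sigma+\xi)$ whenever $\xi_0=0$ and $\xi_H\equiv0$. By coercivity, a plan exists for every initial value and every final class modulo $T$. If all potentials equal $U$, we write $J_U$ and speak of a *$U$-plan*.

**Lemma 1.** *The optimal clock sequence of (1) is a plan for the potentials $U_n=q_r(x_{k+n|k},u_{k+n|k},\cdot)$. Initial segments of a plan, and its translates by $T\mathbb Z$, are plans. Every plan satisfies $|d_n-t_s|\le T/2$ and*

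$$
2w(\sigma_{n+1}-2\sigma_n+\sigma_{n-1})=U_n'(\sigma_n),\qquad 0<n<H.\tag{2}
$$

*Proof.* Keep the optimal states and inputs fixed. A change of the clock that preserves its initial value and final class preserves feasibility and the terminal cost. Since $v^2=d(d-2t_s)+t_s^2$, the first claim follows.

Translation by $T\mathbb Z$ does not change the cost. A competitor for an initial segment therefore extends to a competitor for the whole plan by translating the tail. Translating the tail after index $n$ by $\pm T$ gives the bound on $d_n$. Equation (2) is stationarity in $\sigma_n$. ∎

Additive constants in the potentials are irrelevant. For an $\varepsilon$-held system we may thus assume $\sup|U_n-U|\le\omega(\varepsilon)$, where $\omega(0)=0$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

For two sequences, put $\alpha=\min(\sigma,\sigma')$, $\beta=\max(\sigma,\sigma')$ and $e=\sigma-\sigma'$. Expanding the squares gives the exchange identity underlying [12]:

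$$
J(\alpha)+J(\beta)=J(\sigma)+J(\sigma')-2w\sum_n\max(0,-e_ne_{n+1}).\tag{3}
$$

**Lemma 2.** *Let $\sigma,\sigma'$ be plans for the same potentials, with $\sigma_H\equiv\sigma'_H$ and $\sigma_0<\sigma_0'$. Then $\sigma\le\sigma'$.*

*Proof.* The sequences $\alpha$ and $\beta$ compete with $\sigma$ and $\sigma'$, respectively. By (3), both are plans, and $e_ne_{n+1}\ge0$ for all $n$. Suppose that $e$ has a positive entry. The first index $j$ with $e_j\ge0$ then satisfies $e_j=0$ and $0<j<H$. Equation (2) gives $\alpha_{j-1}+\alpha_{j+1}=\beta_{j-1}+\beta_{j+1}$. This contradicts $\alpha\le\beta$ and $\alpha_{j-1}<\beta_{j-1}$. ∎

Before turning to held systems, we show that slipping occurs for arbitrary dynamics and obstacles.

**Proposition 1.** *Suppose that $|\partial_\tau q_r(x,u,\tau)|\le K$ for all predicted pairs $(x,u)$ and all $\tau$. Then*

$$
|v_k|\le\frac{T}{2H}+\frac{K(H-1)}{2w}\qquad\text{for all }1\le H\le N.
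$$

*In particular, the clock slips if $Nt_s\ge T$ and $wt_s^2\ge KT$.*

*Proof.* Let $\bar v$ be the mean of $d_n-t_s$ over the first $H$ steps. By (2), $|v_k-\bar v|\le K(H-1)/(4w)$. Comparison with $\sigma_n\pm nT/H$ gives

$$
0\le\pm2wT\bar v+wT^2/H+KT(H-1)/2 .
$$

Together these prove the bound. Under the last two conditions, the choice $H=\lceil T/t_s\rceil$ makes the bound smaller than $t_s$. ∎

## IV. Wind-Up of a Held System

We first determine the rate of the clock, then the critical weight, and finally its dependence on the horizon.

The cost of one step in $J_U$ is

$$
L(s,s'):=U(s)+w(s'-s)(s'-s-2t_s).
$$

From any point, any class modulo $T$ can be reached in one step with $|s'-s-t_s|\le T/2$. This step costs at most $C:=\max U+wT^2/4$. We call a sequence *closed* if $\sigma_H\equiv\sigma_0$.

### A. The Rate of the Clock

We use two classical facts about $L$.

- **(F1)** There are $\lambda\in\mathbb R$ and a continuous $T$-periodic function $S$ such that $S(s')+\lambda=\min_s[S(s)+L(s,s')]$ for all $s'$. See [14] and [15, Proposition 4].
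- **(F2)** For all integers $m$ and $H\ge1$, there is a sequence $(\zeta_i)_{i\in\mathbb Z}$ with $\zeta_{i+H}=\zeta_i+mT$, each finite segment of which minimizes $J_U$ for its length and endpoints. See [12] and [13, Section 3].

**Lemma 3.** *There is a number $\rho$ such that, for every $H$, each $U$-plan with $H$ steps satisfies*

$$
m_-T<\sigma_H-\sigma_0<m_+T,\qquad m_-:=\lceil H\rho/T\rceil-2,\quad m_+:=\lfloor H\rho/T\rfloor+2.
$$

*Moreover, every closed sequence $\sigma$ with $H$ steps satisfies*

$$
w\rho(\rho-2t_s)\le\lambda\le J_U(\sigma)/H.\tag{4}
$$

*Proof.* Let $\Phi(s')$ be the smallest minimizer in (F1). Adding the minimality inequalities at two points shows that $\Phi$ is nondecreasing, and clearly $\Phi(s+T)=\Phi(s)+T$. Hence $s-\Phi^n(s)$ varies by at most $T$ as $s$ varies. By subadditivity,

$$
\rho:=\lim_{n\to\infty}(s-\Phi^n(s))/n
$$

exists and is independent of $s$.

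If $s-\Phi^H(s)\ge jT$ for some $s$ and some integer $j$, iteration gives $H\rho\ge jT$. The same holds with both inequalities reversed. Therefore

$$
(m_-+1)T<s-\Phi^H(s)<(m_+-1)T\quad\text{for all }s.\tag{5}
$$

By (F1), every sequence $\xi$ satisfies

$$
J_U(\xi)\ge S(\xi_H)-S(\xi_0)+H\lambda.\tag{6}
$$

Given a $U$-plan $\sigma$, put $y_n=\Phi^{H-n}(\sigma_H)$. Equality holds in (6) for $y$, so $y$ is a $U$-plan. If $\sigma_0<y_0-T$, Lemma 2 gives $\sigma_H\le y_H-T=\sigma_H-T$, which is impossible. The case $\sigma_0>y_0+T$ is symmetric. Thus $|\sigma_0-y_0|\le T$, and (5) gives the first claim.

The second inequality in (4) follows from (6). For the first, note that $J_U(y)/H\to\lambda$ as $H\to\infty$, and use $U\ge0$ and Jensen's inequality. ∎

Thus $\rho$ is the mean increment of long open-loop plans. The next theorem transfers it to the closed loop.

**Theorem 1 (Closed-Loop Rate).** *For every $H\ge1$ there is an $\varepsilon>0$, independent of $N$, the dynamics, the constraints and the terminal conditions, with the following property. If $N\ge H$ and the system is $\varepsilon$-held, then*

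$$
\rho-\frac{2T}{H}\le\liminf_{k\to\infty}\frac{\tau_k}{k}\le\limsup_{k\to\infty}\frac{\tau_k}{k}\le\rho+\frac{2T}{H}.
$$

*In particular, for a $0$-held system this holds with $H=N$.*

*Proof.* Take $\zeta$ from (F2) with $m=m_-$. We show that the closed loop cannot fall below $\zeta$.

First, every $U$-plan with $H$ steps satisfies

$$
\sigma_0\ge\zeta_i\ \Longrightarrow\ \sigma_1>\zeta_{i+1}.\tag{7}
$$

Relabel so that $i=0$. Lemma 3 gives $\sigma_H>\zeta_H$. On $\{0,\dots,H\}$, the sequence $\alpha=\min(\sigma,\zeta)$ therefore has the endpoints of $\zeta$, and $\max(\sigma,\zeta)$ has those of $\sigma$. By (3), $J_U(\alpha)\le J_U(\zeta_0,\dots,\zeta_H)$.

It follows that $(\zeta_{-1},\alpha_0,\dots,\alpha_H)$ is minimal for its endpoints and satisfies (2). It agrees with $\zeta$ at the indices $-1$ and $0$, and hence everywhere. So $\sigma\ge\zeta$. If $\sigma_1=\zeta_1$, then $H\ge2$, and (2) gives $\sigma_0+\sigma_2=\zeta_0+\zeta_2$. This forces $\sigma_0=\zeta_0$, and then $\sigma=\zeta$ by (2), contradicting $\sigma_H>\zeta_H$. This proves (7).

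Next, for all potentials uniformly close enough to $U$, every plan with $H$ steps and $\sigma_0\ge\zeta_i$ has $\sigma_1\ge\zeta_{i+1}$. Otherwise there are counterexamples whose potentials tend uniformly to $U$. By periodicity we may take $0\le i<H$, and the step bound in Lemma 1 then makes the counterexamples bounded. A subsequence with fixed $i$ converges. The inequalities defining a plan pass to the limit, which is a $U$-plan violating (7).

Finally, translate $\zeta$ by a multiple of $T$ so that $\tau_0\ge\zeta_0$. Lemma 1 and induction give $\tau_k\ge\zeta_k$ for all $k$. The mean increment of $\zeta$ is $m_-T/H\ge\rho-2T/H$. The upper bound follows in the same way with $m_+$. ∎

**Remark 1.** The factor 2 cannot be reduced. For every even $N$, the Appendix constructs costs and terminal sets for which the closed-loop rate of a $0$-held system misses $\rho$ by at least any prescribed number below $2T/(N+2)$.

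### B. The Critical Weight

Write $J_U(\sigma)=\sum_{n<H}U(\sigma_n)-wG(\sigma)$, where

$$
G(\sigma):=\sum_{n<H}d_n(2t_s-d_n).
$$

Here $wG$ is the clock penalty saved by moving instead of waiting. Define

$$
w_\infty:=\inf\Big\{\frac{\sum_{n<H}U(\sigma_n)}{G(\sigma)}\ :\ H\ge1,\ \sigma\text{ closed},\ G(\sigma)>0\Big\}.\tag{8}
$$

We evaluate this number before proving that it is the threshold. The function $\sqrt U$ is Lipschitz, because $U\ge0$ implies $(U')^2\le2U\max|U''|$.

**Theorem 2 (Critical Weight).** *Let $\ell>0$ be a Lipschitz constant of $\sqrt U$, and let $\bar D=\frac1T\int_0^T\sqrt{U(\tau)}\,d\tau$. Then*

$$
\big|\,w_\infty t_s^2-\bar D^2\,\big|\le\tfrac12\,\ell\,t_s\,\bar D .
$$

*Under Assumption 3, $w_\infty>0$.*

*Proof.* Let $D\ge0$ be any $T$-periodic $\ell$-Lipschitz function, with mean $\langle D\rangle$. For a step from $s$ to $s+d$, let $m$ and $e$ be half the sum and half the difference of $D(s+d)$ and $D(s)$. Let $I$ be the area under $D$ between these points. Integrating the upper and lower Lipschitz envelopes through the two endpoint values gives

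$$
\big|I-m|d|\big|\le\ell d^2/4-e^2/\ell .\tag{9}
$$

Note also that $m^2+e^2=\frac12[D(s)^2+D(s+d)^2]$.

*Lower bound.* Suppose that $D\le\sqrt U$ and $b:=\langle D\rangle/t_s>\ell/2$. Put $c=b-\ell/2$. By (9),

$$
2cI\le2cm|d|+c\ell d^2/2\le m^2+cb\,d^2.
$$

Summing over a closed sequence yields

$$
\sum U(\sigma_n)+cb\sum d_n^2\ge2c\langle D\rangle\,|\sigma_H-\sigma_0|\ge2cb\,t_s\sum d_n .
$$

Hence $w_\infty\ge b(b-\ell/2)$. The choice $D=\sqrt U$ gives the stated lower bound, which is trivial when $b\le\ell/2$.

Under Assumption 3, take instead $D=\kappa\max(0,\operatorname{dist}(\cdot,T\mathbb Z)-\eta)$. Its Lipschitz constant is $\kappa$ and its mean is $\kappa(T/2-\eta)^2/T$. Since $T>2t_s$, we have $b>\kappa/2$ for small $\eta>0$. For small $\kappa>0$ we also have $D\le\sqrt U$. Thus $w_\infty>0$.

*Upper bound.* Take $D=\sqrt U+\eta$ with $\eta>0$. Choose $b>\langle D\rangle/t_s$ and put $c=b+\ell/2$. From any point there is, by the intermediate value theorem, a step $d\ge\eta/c$ with $m=cd$. Since $2c\ge\ell$, (9) gives for this step

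$$
m^2+e^2+cb\,d^2=(2c^2-c\ell/2)d^2+e^2\le2cI .
$$

Concatenate $H$ such steps. For the weight $w=cb$, as $H\to\infty$,

$$
J_U(\sigma)\le2c(\langle D\rangle-bt_s)(\sigma_H-\sigma_0)+O(1)\to-\infty .
$$

One further step closes the sequence at cost at most $C$. A closed sequence of negative cost shows that $w_\infty<b(b+\ell/2)$. Now let $\eta\to0$ and $b\to\bar D/t_s$. ∎

**Remark 2.** For the quadratic cost, with $\bar x$ on the reference and $r^u$ constant, $\bar D$ is the mean $Q$-distance from $\bar x$ to the reference. The critical value of $t_s\sqrt w$ is then this mean distance, up to the sampling error. The leading term is the continuum value in the sense of [11].

Below the critical weight, every lap has a definite price.

**Lemma 4.** *Let Assumption 3 hold, let $w<w_\infty$, and put $\mu=1-w/w_\infty$.*

- *(a) Every closed sequence satisfies $J_U(\sigma)\ge\mu\sum_{n<H}U(\sigma_n)$.*
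- *(b) There is a $\Delta>0$ such that $J_U(\sigma)\ge\Delta$ for all closed sequences with $\sigma_H\ne\sigma_0$.*
- *(c) An infinite sequence is bounded if the costs $J_U$ of its initial segments are bounded above.*

*Proof.* Part (a) follows from $w_\infty G(\sigma)\le\sum U(\sigma_n)$.

Choose $\eta_0\in(0,T/4)$ with $\Delta_0:=(T-2\eta_0)^2-2t_sT>0$. Suppose that $\sigma_n=i_nT+e_n$ with integers $i_n$ and $|e_n|\le\eta_0$, and that $i_n$ changes $\nu$ times. Since $|d_n|\ge|i_{n+1}-i_n|(T-2\eta_0)$,

$$
J_U(\sigma)\ge w\Delta_0\nu-2wt_s(e_H-e_0).\tag{10}
$$

If $\sigma$ is closed and $\sigma_H\ne\sigma_0$, the right side is at least $w\Delta_0$. A closed sequence not of this form has an entry at distance more than $\eta_0$ from $T\mathbb Z$. Its cost then has a uniform positive lower bound by (a). This proves (b).

For (c), close each initial segment with one step. Part (a) gives $\sum_nU(\sigma_n)<\infty$, so (10) applies to a tail of the sequence. It shows that $i_n$ changes only finitely often. ∎

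**Theorem 3 (Waiting or Slipping).**

- *(a) Let Assumption 3 hold and let $w<w_\infty$. For every sufficiently small $\eta>0$ there are $H$ and $\varepsilon>0$ such that, if $N\ge H$ and the system is $\varepsilon$-held, every interval $[iT-\eta,\,jT+\eta]$ with integers $i\le j$ is invariant for the closed-loop clock. In particular, the clock waits.*
- *(b) Let $w>w_\infty$. Then $\rho>0$, and there is an $\varepsilon>0$ such that the clock of an $\varepsilon$-held system slips whenever $N>2T/\rho$.*

*The constants do not depend on the dynamics, the constraints or the terminal conditions.*

*Proof.* For (b), some closed sequence has negative cost, so (4) gives $\rho>0$. Apply Theorem 1 with $H=\lfloor2T/\rho\rfloor+1$.

For (a), take $\eta<T/2$ so small that $|L|\le\Delta/6$ on $[-\eta,\eta]^2$. Put

$$
c:=\min_{\pm}\min_s\big[U(s)+w(s\mp\eta)^2\big]>0 .
$$

Choose $\delta\in(0,c/2)$ such that $U(s)\le\delta$ implies $\operatorname{dist}(s,T\mathbb Z)<\eta$. Then choose $H\ge\max(2,4C/(\mu\delta))$, and $\varepsilon>0$ such that

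$$
\gamma:=2H\omega(\varepsilon)<\min(C,\Delta/2,c/2).
$$

Let $\sigma$ be a plan with $H$ steps and $\sigma_0=\eta$, for potentials within $\omega(\varepsilon)$ of $U$. Each of its initial segments minimizes $J_U$ up to an error $\gamma$. We show that $\sigma_1\le\eta$.

*Step 1: the plan comes close to $T\mathbb Z$.* This is a turnpike estimate in the manner of [8]. One competitor steps to $T\mathbb Z$, stays there, and steps to the final class. Hence $J_U(\sigma)\le2C+\gamma$. Closing $\sigma$ with one step and applying Lemma 4(a) gives $\mu\sum_{n=0}^HU(\sigma_n)\le4C$. Let $j$ minimize $U(\sigma_n)$ over $1\le n\le H$. Then $U(\sigma_j)\le\delta$, so $\sigma_j=s+lT$ with $|s|<\eta$ and $l\in\mathbb Z$.

*Step 2: it does so without a lap.* Suppose that $l\ne0$. Appending $\eta+lT$ to $(\sigma_0,\dots,\sigma_j)$ and applying Lemma 4(b) gives $J_U(\sigma_0,\dots,\sigma_j)\ge5\Delta/6$. The competitor $(\eta,0,\dots,0,s)$, with $j-1$ zeros, costs at most $\Delta/3$. This contradicts $\gamma<\Delta/2$. Thus $|\sigma_j|<\eta$.

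*Step 3: the first step does not go up.* Suppose that $\sigma_1>\eta$. Let $i\in\{1,\dots,j-1\}$ be the first index with $\sigma_{i+1}\le\eta$. In $(\sigma_0,\dots,\sigma_j)$, delete $\sigma_1,\dots,\sigma_i$ and append $i$ copies of $\sigma_j$. The length and the endpoints are unchanged, and so is the sum of the terms linear in the steps. Since $|\sigma_{i+1}-\eta|\le|\sigma_{i+1}-\sigma_i|$, the cost $J_U$ falls by at least

$$
w(\sigma_1-\eta)^2+\sum_{n=1}^i\big[U(\sigma_n)-U(\sigma_j)\big]\ge c-\delta>\gamma ,
$$

a contradiction.

Now consider a plan with $\sigma_0<\eta$. By Lemma 2, it lies below a plan from $\eta$ with the same potentials and final class, so again $\sigma_1\le\eta$. The same argument with reversed order shows that $\sigma_0\ge-\eta$ implies $\sigma_1\ge-\eta$. Translation by $T\mathbb Z$ and Lemma 1 complete the proof. ∎

### C. Terminal Equality and Arbitrary Horizons

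The vehicle example of [1] uses $\mathcal X_r^{\rm f}(\tau)=\{r^x(\tau)\}$. With a terminal condition of this kind, no restriction on the horizon is needed. Let $w_N$ be the infimum in (8) restricted to $H=N$ and $\sigma_0=0$, with $\inf\emptyset=\infty$.

**Theorem 4 (Threshold for Every Horizon).** *Let Assumption 3 hold and let the system be $0$-held. Suppose that, at all times, $\bar x\in\mathcal X_r^{\rm f}(\tau)$ exactly when $\tau\equiv0$. Then the clock waits if $w<w_N$ and slips if $w>w_N$. The numbers $w_N$ are nonincreasing and tend to $w_\infty$. Moreover, $w_N=\infty$ exactly when $Nt_s\le T/2$.*

*Proof.* The optimal clock sequences are $U$-plans ending in $T\mathbb Z$.

Let $w<w_N$. Every nonconstant closed sequence from $0$ with $N$ steps has positive cost. If $G>0$, this follows from the definition of $w_N$. If $G\le0$, zero cost would require $G=0$ and all entries in $T\mathbb Z$, which $T>2t_s$ excludes. The only plan from a multiple of $T$ is therefore constant. By Lemma 2, each interval $[iT,(i+1)T]$ is invariant.

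Let $w>w_N$, and let $V(s)\ge-Nwt_s^2$ be the cost of a plan from $s$. As in [7], shifting the plan and repeating its last entry gives $V(\tau_{k+1})\le V(\tau_k)-L(\tau_k,\tau_{k+1})$. Hence

$$
\sum_{i<k}\big[U(\tau_i)+w(\tau_{i+1}-\tau_i)^2\big]\le2wt_s(\tau_k-\tau_0)+O(1).\tag{11}
$$

The summands have a positive lower bound. Otherwise a limit of translated plans would be a plan with $\sigma_0=\sigma_1=0$. By (2) and $U'(0)=0$ it would be constant, with cost zero, whereas $w>w_N$ provides a competitor of negative cost. So (11) shows that the clock slips.

Inserting a pause at $0$ gives $w_\infty\le w_{N+1}\le w_N$. Given a closed sequence with $G>0$, repeat it many times and join both ends to $T\mathbb Z$ by single steps. The resulting ratios in (8) tend to that of the given sequence, so $w_N\to w_\infty$.

Finally, a sequence with $N$ steps and displacement $mT$ has $G\le mT(2t_s-mT/N)$, with equality for equal steps. This is positive for some integer $m$ exactly when $2Nt_s>T$. ∎

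**Remark 3.** In this setting, a longer horizon can destroy the ability to wait. For any $w>w_\infty$, the clock waits when the horizon covers at most half a period, and it slips for all sufficiently long horizons.

## V. Examples

### A. A Vehicle on a Closed Track

In this example nothing is assumed about the predictions, and the vehicle may start anywhere.

Let $r^x$ be a $T$-periodic $C^2$ curve, injective modulo $T$, with nonvanishing derivative. The vehicle is at $x_k=r^x(\theta_k)$, where

$$
\theta_{k+1}=\theta_k+t_su_k,\qquad 0\le u_k\le u_{\max},\qquad u_{\max}\ge1 .
$$

A permanent obstacle less than one lap ahead imposes $\theta+t_su\le\theta_{\rm obs}$. We take

$$
q_r=\|x-r^x(\tau)\|_Q^2+R(u-1)^2,\qquad Q\succ0,\ R>0,
$$

with terminal set $\{r^x(\tau)\}$ and zero terminal cost on it. Standing still is always feasible, so the controller is safe.

The sequence $\theta_k$ is nondecreasing and bounded. Choose the origin so that its limit is $0$, and compute $U$, $w_N$ and $w_\infty$ at $(\bar x,\bar u)=(r^x(0),0)$. Assumption 3 then holds.

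**Proposition 2.** *For every initial state and every $N$, the clock waits if $w<w_\infty$ and slips if $w>w_N$.*

*Proof.* Put $E_k=\|x_k-r^x(\tau_k)\|_Q^2$ and $d_k=\tau_{k+1}-\tau_k$. Subtract the cost $R+wt_s^2$ of resting from each stage. Shifting a solution and appending a step at rest shows, as for (11), that the sums of the closed-loop stage costs are bounded above. Since $\sum u_k<\infty$,

$$
\sup_k\sum_{i<k}\big[E_i+wd_i(d_i-2t_s)\big]<\infty .\tag{12}
$$

Let $w<w_\infty$ and put $\varphi_k=\tau_k-\theta_k$. The $d_i$ are bounded and differ summably from the increments of $\varphi$. So (12) also holds with these increments in place of $d_i$. The function

$$
\|r^x(\theta+\varphi)-r^x(\theta)\|_Q^2\,/\sin^2(\pi\varphi/T)
$$

extends to a continuous positive function on the torus. For any $\kappa\in(w/w_\infty,1)$ we thus have $E_i\ge\kappa U(\varphi_i)$ for all large $i$. Lemma 4(c), with weight $w/\kappa$, shows that $\varphi$ is bounded. Hence so is $\tau$.

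Let $w>w_N$. By (12), it suffices to show that $\liminf(E_i+wd_i^2)>0$. Otherwise, after translating the clocks by $T\mathbb Z$, a subsequence of optimal solutions converges to a trajectory from $\theta=\tau=0$ whose first step has $u=d=0$. This limit is optimal. Indeed, any input sequence admissible at $0$ is admissible at $\theta_i\le0$, and the accompanying clock needs only vanishing corrections at its endpoints.

Suppose that the first $n$ steps of the limit are at rest, where $1\le n<N$. Stationarity in its $n$th clock value gives $d_n=0$. If $u_n>0$, moving a small part of $u_n$ to $u_{n-1}$ lowers the input cost to first order and changes the tracking cost only to second order. So $u_n=0$. By induction, the limit rests throughout and has cost zero. But $w>w_N$ provides a trajectory with $u=0$ and negative cost, a contradiction. ∎

### B. A Circular Track

For a circle of radius $a$ traversed at constant speed, with $Q=I$, we have $\sqrt U=2a|\sin(\pi\tau/T)|$ wherever the vehicle stops. Theorem 2 gives

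$$
\Big|\,w_\infty t_s^2-\frac{16a^2}{\pi^2}\Big|\le\frac{4a^2t_s}{T}.
$$

Take $a=0.1$, $T=1$ and $t_s=0.05$. Then $5.68\le w_\infty\le7.29$. One lap at the natural speed shows that $w_{20}\le2a^2/t_s^2=8$. Proposition 2 and Theorem 4 give the following behavior.

| Weight | Horizon | Initial state | Clock |
|---|---|---|---|
| $w\le5.6$ | any $N$ | any | waits |
| $w>8$ | $N\ge20$ | any | slips |
| any $w$ | $N\le10$ | vehicle at the obstacle | waits |

The vehicle example of [1] uses $Q=I$, $w=10$, $N=20$ and $t_s=0.05$, with a different model and an open path. On this small circle, the same values make the reference circle the stopped vehicle forever.

### C. References That Do Not Return

The double integrator in [1] follows a straight line, and its simulation shows no wind-up. The next statement is consistent with this and does not use Assumption 2.

**Proposition 3.** *Let the system be $0$-held and let $N\ge2$. Suppose that the terminal conditions do not depend on $k$, that $q_r,p_r\ge0$, and that $q_r(\bar x,\bar u,\tau)/|\tau|\to\infty$ as $|\tau|\to\infty$. Then the clock waits for every $w$.*

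*Proof.* Up to a function of $\sigma_0$, the cost of a clock sequence is

$$
F(\sigma)=\sum_{n=1}^{N-1}q_r(\bar x,\bar u,\sigma_n)+w\sum_{n=0}^{N-1}d_n^2-2wt_s\sigma_N+p_r(\bar x,\sigma_N).
$$

If $\sigma$ is optimal at time $k$, then $(\sigma_1,\sigma_1,\sigma_2,\dots,\sigma_N)$ is feasible at time $k+1$ and has no larger value of $F$. The optimal values of $F$ are therefore nonincreasing. Moreover,

$$
F(\sigma)\ge q_r(\bar x,\bar u,\sigma_1)-2wt_s\sigma_1-Nwt_s^2 ,
$$

so $\sigma_1=\tau_{k+1}$ is bounded. ∎

## VI. Conclusions

A flexible clock does not by itself prevent wind-up. Consider a periodic reference, a long horizon, and a system held near a rest point with a unique best match. The reference waits when $w<w_\infty$ and slips when $w>w_\infty$, and no periodic terminal condition changes this threshold. In this setting, Theorem 2 gives the design rule

$$
wt_s^2<\bar D\,\big(\bar D-\tfrac12\ell t_s\big),
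$$

to be checked at each point where the system may be stopped.

We have not decided the behavior at the critical weights themselves, nor the range $w_\infty\le w\le w_N$ in Proposition 2. The tolerance $\varepsilon$ in Theorem 1 comes from compactness and is not explicit. Solvers that return only local minimizers, and formulations that bound $v$, may have different thresholds.

## Appendix: Sharpness of Theorem 1

The construction adapts the postponement mechanism of [9]. Let $T\ge2$ be an integer, and put $N=2T-2$, $w=1$ and $t_s=\frac12+\delta$, where $\delta>0$ and $N(2\delta+\delta^2)<1$. Let the constraints admit only $(\bar x,\bar u)$, let $p_r=0$, and let the terminal constraint be $\sigma_N\equiv-1$. For $\Lambda>0$, take

$$
U(\tau)=\Lambda\sin^2(\pi\tau)+\delta^2\sin^2(\pi\tau/T).
$$

After subtracting the constant $1-2t_s$, a step $d$ from $s$ costs $U(s)+(d-1)(d-2\delta)$.

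*The closed loop waits.* Consider first integer sequences from $0$. The term $(d-1)(d-2\delta)$ equals $0$ for $d=1$ and $2\delta$ for $d=0$, and it is at least $1$ otherwise. An optimal integer sequence therefore has only steps $0$ and $1$. The terminal constraint forces exactly $T-1$ of each. Pauses are cheapest at $0$, so the unique optimum takes all its pauses first and has $\sigma_1=0$.

By coercivity, the same integer continuation $(\sigma_1,\dots,\sigma_N)$ is uniquely optimal for all $\sigma_0$ in some interval $[-\eta,\eta]$ with $\eta>0$. As $\Lambda\to\infty$, the real plans from this interval converge uniformly to that continuation. Indeed, their costs without the fixed term $U(\sigma_0)$ are bounded, and every limit point is an integer continuation of no greater cost. For large $\Lambda$, the interval is thus invariant, and a clock starting in it has rate zero.

*Long plans advance.* Unit steps along the integers form a closed sequence, so (4) gives $\lambda-(1-2t_s)\le\delta^2$. For any real step $d=s'-s$,

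$$
(d-1)(d-2\delta)\ge2\delta(1-d)-\operatorname{dist}(d,\mathbb Z)\ge2\delta(1-d)-\tfrac12\big(|\sin\pi s|+|\sin\pi s'|\big).
$$

Also $\Lambda z^2-|z|\ge-1/(4\Lambda)$ for all real $z$. Averaging along the sequences $y$ in the proof of Lemma 3 gives

$$
\lambda-(1-2t_s)\ge2\delta(1-\rho)-\frac1{4\Lambda}.
$$

Hence $\rho\ge1-\delta/2-1/(8\delta\Lambda)$. Choosing $\delta$ small and then $\Lambda$ large brings this lower bound arbitrarily close to $1=2T/(N+2)$, while the closed-loop rate is zero. ∎
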